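# Which Transport Costs Measure Variability? Bregman Divergences, Cones and the Barycentric Variance Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Tabak showed that, for the squared Euclidean cost, replacing labeled data by its optimal transport barycenter lowers the variance by exactly the total transport cost. They proposed this identity as the definition of variability for general costs. We determine when such a variability exists. Among continuous divergences on an arbitrary Polish space, one that vanishes on point masses exists if and only if the cost is a Bregman divergence in suitable coordinates. No linear structure, smoothness or symmetry is assumed. For squared geodesic distances we also drop the normalization: a variability exists if and only if a linear one does. On geodesically complete spaces, a locally bounded one exists exactly when the space is a Euclidean cone. The only complete Riemannian manifold that carries any variability is Euclidean space.

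## 1 Introduction

Data $x$ often come with a label $z\sim\nu$, so that their distribution is a mixture $\rho=\int\rho_z\,d\nu(z)$. The effect of the label can be removed by transporting all the conditionals $\rho_z$ to their barycenter $\mu$, the minimizer of the total transport cost $\int I_c(\rho_z,\mu)\,d\nu$. Yang and Tabak [1] search for latent labels by maximizing this minimal cost. Their justification is that the cost should equal the variability removed:
$$V(\rho)-V(\mu)=\int I_c(\rho_z,\mu)\,d\nu(z).\tag{1}$$

Their variance decomposition theorem [1, Theorem 3] says that, for $c=\|x-y\|^2$ on $\mathbb R^n$, some barycenter satisfies (1) with $V$ the variance. They also show that the variance is the only solution with $V(\delta_x)=0$, and they extend the identity to positive definite quadratic forms [1, Corollary 4, Remark 4]. Their framework allows general costs, and one of their experiments takes place on the sphere, but the existence of $V$ is left open for every other cost.

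We replace their theorem by two classifications. Under their normalization $V(\delta_x)=0$, equation (1) is solvable exactly for Bregman costs (Theorems 1 and 3). Without the normalization, squared geodesic distances give a second family of solutions, coming from cones (Theorems 4 and 5).

### 1.1 Related work

Barycenters and their multi-marginal formulation are due to Carlier and Ekeland [2] and to Agueh and Carlier [3]. Outside Euclidean space, the closest result we know is by Kim and Pass [4]. They prove the inequality $\mathrm{Var}(\mu)\le\mathrm{Var}(\rho)$ under nonpositive curvature and show that it can fail otherwise. We borrow two devices from them: adding the barycenter as an extra conditional to make it unique, and testing on conditionals that share an atom.

The law of total variance for Bregman divergences is known [5, 6], and Bregman barycenters of finitely many measures are studied in [7]. The sufficiency of the Bregman condition is a short step from these works. Our main contribution is necessity. Earlier characterizations of Bregman divergences start from a given linear structure and its arithmetic mean [8, 9], or from a bias–variance decomposition valid at every reference point [10]. Equation (1) supplies neither, since it concerns optimal couplings only.

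Tashiro [11] proved that a complete manifold carrying a function with Hessian $2g$ is Euclidean. Alexander and Bishop [12] proved related cone splitting theorems under curvature bounds. In our setting the function must first be constructed from an arbitrary nonlinear $V$, and no curvature bound is available.

### 1.2 Sketch of our approach

Put mass $1-\epsilon$ of every conditional at one point $y$. If the optimal coupling leaves this mass in place, then differentiating (1) at $\epsilon=0$ gives a Pythagorean identity at $y$. In general, however, it is cheaper to route mass through $y$. We avoid such shortcuts by working with small configurations. To return to large ones, we show that (1) forces weighted means to behave like points on segments, which can be subdivided.

Without the normalization, $V$ is unknown. A similar subdivision shows that splitting part of an atom changes $V$ by an amount independent of the rest of the measure. This yields a linear solution, and the cone structure follows from a homogeneity argument.

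Section 2 states the results, and Section 3 lists what remains open. The proofs are in the appendices.

## 2 Theoretical foundation

### 2.1 Preliminaries

Let $X$ be a Polish space and $c:X\times X\to[0,\infty)$ a continuous cost. Write $P(X)$ for the Borel probability measures and $P_f(X)$ for the finitely supported ones. The *Fréchet variance* is
$$F(\eta)=\inf_{y\in X}\int c(x,y)\,d\eta(x),$$
and a minimizer is called a *mean* of $\eta$. Along any segment in $P_f(X)$, the function $F$ is finite, concave and upper semicontinuous, hence continuous.

Assumption 1 of Appendix A is in force throughout. It says that $c$ is a divergence compatible with the topology and that finitely supported measures have means.

### 2.2 Barycenters and variability

Let $I_c(\rho,\mu)$ be the minimum of $\int c\,d\pi$ over couplings $\pi$ of $\rho$ and $\mu$. A *labeled distribution* is a probability space $(Z,\nu)$ with a measurable map $z\mapsto\rho_z\in P(X)$. Its *marginal* is $\rho=\int\rho_z\,d\nu$, and its *barycenters* are the minimizers of $\int I_c(\rho_z,\mu)\,d\nu$ over $\mu\in P(X)$. It is *finite* if $Z$ is finite and each $\rho_z$ lies in $P_f(X)$.

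**Definition 1.** Write $\rho\xrightarrow{\kappa}\mu$ if some finite labeled distribution has marginal $\rho$, barycenter $\mu\in P_f(X)$ and minimal cost $\kappa$. A map $V:P_f(X)\to\mathbb R$ is a *variability function* if
$$\rho\xrightarrow{\kappa}\mu\quad\Longrightarrow\quad V(\rho)-V(\mu)=\kappa .$$
It is a *weak variability function* if this is required only of finite labeled distributions whose barycenter is unique. It is *normalized* if $V(\delta_x)=0$ for all $x$.

If a real-valued $V$ satisfies (1) for some barycenter of each labeled distribution, as in [1], then it is a weak variability function.

**Definition 2.** A *potential* is a function $\phi:X\to\mathbb R$ such that $\int\phi\,d\eta-\phi(b)=F(\eta)$ for every $\eta\in P_f(X)$ and every mean $b$ of $\eta$.

### 2.3 Normalized variability

**Definition 3.** The cost $c$ is *Bregman* if there are a bijection identifying $X$ with a convex subset $K$ of a real vector space, and a function $\phi:K\to\mathbb R$, such that $\phi-c(\cdot,y)$ is affine on $K$ for every $y$.

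**Theorem 1 (Classification of costs).** The following are equivalent.

1. The cost $c$ has a normalized variability function.
2. The cost $c$ has a normalized weak variability function that is continuous along segments of $P_f(X)$.
3. The cost $c$ is Bregman.

In this case the normalized variability function is unique. It is $F(\rho)=\int\phi\,d\rho-\phi\big(\int x\,d\rho\big)$, computed in $K$.

*Proof.* See Appendix B. ∎

**Remark 1.** If means are unique, the continuity in assertion 2 is automatic. Indeed, giving each atom of $\eta$ its own label then produces a unique barycenter, which forces $V(\eta)=F(\eta)$.

**Corollary 2.** Suppose that $c$ has a normalized variability function.

1. In the coordinates of $K$, we have $c(x,y)=\phi(x)-\phi(y)-\phi'(y;x-y)$, where $\phi$ is strictly convex and $\phi'$ is its one-sided directional derivative.
2. If $X$ is a topological $n$-manifold without boundary, the coordinates can be chosen as a homeomorphism onto an open convex set $K\subseteq\mathbb R^n$, with $\phi\in C^1(K)$.
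3. If $c$ is symmetric, then $(X,\sqrt c)$ is isometric to a convex subset of a Hilbert space.

*Proof.* See Appendix C. ∎

For example, on a sphere or a torus no cost satisfying Assumption 1 has a normalized variability function. On $\mathbb R^n$, the cost $\|x-y\|^p$ has one only for $p=2$, because $\sqrt c$ must be a metric with midpoints.

The next result extends the decomposition to arbitrary label spaces. It contains [1, Theorem 3], with "some barycenter" strengthened to "every barycenter".

**Theorem 3.** Let $c$ be Bregman, and consider any labeled distribution with marginal $\rho$. Suppose that either

- (a) the coercivity Assumption 2 holds, or
- (b) $X$ is a topological manifold without boundary and $F(\rho)<\infty$.

Then a barycenter exists, and every barycenter $\mu$ satisfies
$$F(\rho)=F(\mu)+\int I_c(\rho_z,\mu)\,d\nu(z)\qquad\text{in }[0,\infty].$$

*Proof.* See Appendix C. ∎

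**Remark 2.** The change of coordinates cannot be omitted. The cost $e^{x-y}-1-(x-y)$ on $\mathbb R$ is Bregman in the coordinate $u=e^x$, with $\phi(u)=-\log u$. Its variability is $\log\int e^x\,d\rho-\int x\,d\rho$. Case (b) includes non-coercive costs, such as the one generated by $\phi(x)=\sqrt{1+x^2}$.

### 2.4 Variability without normalization

In this subsection $(X,d)$ is a complete separable geodesic space and $c=d^2$. Means need not be unique.

**Theorem 4 (Linearization).** The following are equivalent.

1. A weak variability function exists.
2. A potential exists.
3. A variability function of the form $V(\rho)=\int\phi\,d\rho$ exists.

*Proof.* See Appendix D. No regularity of $V$ is assumed, not even measurability. ∎

The *Euclidean cone* over a metric space $(\Sigma,\theta)$ of diameter at most $\pi$ is $[0,\infty)\times\Sigma$, with $\{0\}\times\Sigma$ collapsed to an apex $o$, and with
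$$d^2\big((r,u),(r',u')\big)=r^2+r'^2-2rr'\cos\theta(u,u').$$
We call $X$ *geodesically complete* if every nonconstant geodesic segment extends to a local geodesic defined on $\mathbb R$.

**Theorem 5 (Cones).**

1. If $X$ is a Euclidean cone, then $V(\rho)=\int d^2(o,x)\,d\rho$ satisfies (1) for every barycenter of every labeled distribution with $V(\rho)<\infty$.
2. Conversely, let $X$ be geodesically complete. Suppose that some weak variability function is bounded on $\{\rho:\int d^2(p,x)\,d\rho\le r\}$ for some $p\in X$ and $r>0$. Then $X$ is a Euclidean cone.
3. A complete connected Riemannian manifold has a weak variability function if and only if it is isometric to $\mathbb R^n$.

*Proof.* See Appendix E. ∎

**Remark 3.** Three half-lines glued at a point form a cone, and so do the phylogenetic tree spaces of [13]. These branching spaces have an exact decomposition (1), although by Corollary 2 they have no normalized one. In contrast, for the squared great-circle distance used in [1, Section 4.2], no function $V$ satisfies (1).

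## 3 Conclusions

Equating transport cost with removed variability is a rigid requirement. If point masses have zero variability, it selects the Bregman costs. For squared distances on geodesically complete spaces, with the normalization replaced by local boundedness, it selects the cones.

Two questions remain open. We do not know whether Theorem 4 holds for general costs. We also do not know whether the continuity in assertion 2 of Theorem 1 can be dropped when means are not unique.

# Appendices

## A Assumptions

**Assumption 1.** For every $x$ we have $c(x,x)=0$, and $c(x,y_j)\to0$ implies $y_j\to x$. Every $\eta\in P_f(X)$ has a mean.

In particular, $c>0$ off the diagonal. The existence of means is necessary for the existence of barycenters: if each atom of $\eta$ has its own label, the barycenters are exactly the probability measures on the set of means of $\eta$.

**Assumption 2** (from [1]). Closed bounded subsets of $X$ are compact, and $\inf_{x\in A}c(x,y)\to\infty$ as $y\to\infty$ for every compact $A$.

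Assumption 2 is used only in Theorem 3(a). It implies Assumption 1 for any continuous $c\ge0$ that vanishes exactly on the diagonal. Assumption 1 also holds for the Bregman divergence of any strictly convex $C^1$ function on an open convex subset of $\mathbb R^n$, since $c(x,\cdot)$ then increases along rays from $x$.

## B Proof of Theorem 1

We need five lemmas. The first is the multi-marginal formulation of [2, 3].

**Lemma 6.** Given weights $w_k$ and conditionals $\rho_k\in P_f(X)$, let $\gamma$ minimize $\int F(\sum_kw_k\delta_{x_k})\,d\gamma$ over couplings of the $\rho_k$. Send each tuple $(x_k)$ to a mean of $\sum_kw_k\delta_{x_k}$. The image of $\gamma$ is a barycenter, and the minimum is the minimal cost.

*Proof.* For any $\mu$, glue the optimal plans from the $\rho_k$ to $\mu$ along $\mu$. This shows that the total cost of $\mu$ is at least the stated minimum. The image of $\gamma$ costs at most that minimum. ∎

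**Lemma 7** (cf. [4, Lemma 3.5]). If $V$ is a weak variability function and $\rho\xrightarrow{\kappa}\mu$, then
$$V\big(\mu+t(\rho-\mu)\big)=V(\mu)+t\kappa\qquad(0\le t<1).$$

*Proof.* Multiply all weights by $t$, and add a label of weight $1-t$ with conditional $\mu$. Since $I_c(\mu,\mu')>0$ for $\mu'\ne\mu$, the only barycenter is $\mu$. Its cost is $t\kappa$. ∎

**Lemma 8.** Fix a finite set $S$, a point $p\notin S$, and positive weights $w_1,\dots,w_N$ with sum one. There is a neighborhood $U$ of $p$ with the following property. If $\eta=\sum_kw_k\delta_{x_k}$ with all $x_k\in U$, if $b$ is a mean of $\eta$, and if $\tau$ is a nonnegative measure on $S$ of mass $1-\epsilon$, then
$$\tau+\epsilon\eta\xrightarrow{\epsilon F(\eta)}\tau+\epsilon\delta_b .$$

*Proof.* There are $a>0$ and a neighborhood $U$ of $p$, disjoint from $S$, such that
$$c(x,y)+c(s,y)\ge a\qquad(x\in U,\ s\in S,\ y\in X).$$
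Otherwise the left side would tend to zero for a fixed $s$ along sequences $x_j\to p$ and $y_j$. Then $y_j\to s$ and $c(p,s)=0$, a contradiction. Shrink $U$ so that $c(\cdot,p)\le a\min_kw_k$ on $U$. Then $F(\eta)\le a\min_kw_k$.

Take $\rho_k=\tau+\epsilon\delta_{x_k}$. Any coupling gives mass $\epsilon$ to the tuples whose first entry is $x_1$. Such a tuple either equals $(x_1,\dots,x_N)$ or has an entry in $S$. In both cases its cost in Lemma 6 is at least $F(\eta)$. Hence it is optimal to put mass $\epsilon$ on $(x_1,\dots,x_N)$ and to couple $\tau$ diagonally. ∎

**Lemma 9.** Let $y\in X$ and $\eta\in P_f(X)$, and let $m_\epsilon$ be a mean of $(1-\epsilon)\delta_y+\epsilon\eta$. As $\epsilon\downarrow0$, we have $m_\epsilon\to y$ and
$$F\big((1-\epsilon)\delta_y+\epsilon\eta\big)=\epsilon\int c(x,y)\,d\eta+o(\epsilon).$$

*Proof.* The left side equals $(1-\epsilon)c(y,m_\epsilon)+\epsilon\int c(x,m_\epsilon)\,d\eta$, and it is at most $\epsilon\int c(x,y)\,d\eta$. Thus $c(y,m_\epsilon)\to0$, so $m_\epsilon\to y$. Dropping the first term gives the matching lower bound. ∎

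**Lemma 10.** If $\phi$ is a potential, then $\rho\mapsto\int\phi\,d\rho$ is a variability function.

*Proof.* Let $\rho\xrightarrow{\kappa}\mu$, and let $\pi_k$ be optimal plans from $\rho_k$ to $\mu$. Disintegrate $\sum_kw_k\pi_k=\sum_y\mu(y)\,\eta_y\otimes\delta_y$. Each atom $y$ is a mean of $\eta_y$, since otherwise relocating it would lower the cost. Therefore
$$\kappa=\sum_y\mu(y)F(\eta_y)=\int\phi\,d\rho-\int\phi\,d\mu.\qquad∎$$

**Proof that 3 implies 1.** Let $b=\int x\,d\eta\in K$. Since $\phi-c(\cdot,y)$ is affine,
$$\int c(x,y)\,d\eta=\int\phi\,d\eta-\phi(b)+c(b,y).$$
So $b=b(\eta)$ is the unique mean, $F(\eta)=\int\phi\,d\eta-\phi(b)$, and
$$\int c(x,y)\,d\eta(x)=F(\eta)+c\big(b(\eta),y\big).\tag{2}$$
Thus each $c(\cdot,y)$ is a potential. If $\rho\xrightarrow{\kappa}\mu$, Lemma 10 gives $\int c(\cdot,y)\,d\rho=\kappa+\int c(\cdot,y)\,d\mu$. Taking the infimum over $y$ gives $F(\rho)=\kappa+F(\mu)$.

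**Proof that 2 implies 1.** Let $t\uparrow1$ in Lemma 7.

**Proof that 1 implies 2 and 3.** Let $V$ be a normalized variability function.

*Step 1: $V=F$, and means are unique.* Giving each atom of $\eta$ its own label shows that $\eta\xrightarrow{F(\eta)}\beta$ for every finitely supported $\beta$ carried by the means of $\eta$. Taking $\beta=\delta_b$ gives $V=F$. This proves assertion 2 and the uniqueness of $V$.

If $b$ and $b'$ are both means, then $\beta=\frac12(\delta_b+\delta_{b'})$ has $F(\beta)=0$. A mean of $\beta$ must then equal both $b$ and $b'$. We write $b(\eta)$ for the unique mean.

*Step 2: if $\rho\xrightarrow{\kappa}\mu$, then $b(\rho)=b(\mu)$.* Lemma 7 gives
$$F\big(\tfrac12(\rho+\mu)\big)=F(\mu)+\tfrac12\kappa=\tfrac12F(\rho)+\tfrac12F(\mu).$$
So the mean of $\frac12(\rho+\mu)$ is a mean of both $\rho$ and $\mu$.

*Step 3: means form continuous segments.* Put $[x,x']_t=b((1-t)\delta_x+t\delta_{x'})$, so that $[x,x']_t=[x',x]_{1-t}$. Fix $x_0\ne x_1$, and write $\eta_t=(1-t)\delta_{x_0}+t\delta_{x_1}$ and $x_t=b(\eta_t)$.

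Consider the conditionals $\delta_{x_0}$ and $\eta_s$, with weights $1-t$ and $t$. They have only one coupling, so Lemma 6 gives
$$\eta_{st}=(1-s)\delta_{x_0}+s\eta_t\ \xrightarrow{\,sF(\eta_t)\,}\ (1-s)\delta_{x_0}+s\delta_{x_t}.\tag{3}$$
By Step 2, $[x_0,[x_0,x_1]_t]_s=[x_0,x_1]_{st}$. This rule holds for any two endpoints.

For $0\le r<u\le1$, the rule gives $x_r=[x_u,x_0]_{1-r/u}$. Applying it twice more,
$$[x_r,x_u]_\lambda=[x_u,x_0]_{(1-\lambda)(1-r/u)}=x_{(1-\lambda)r+\lambda u}.\tag{4}$$
In particular $x_{r+\epsilon(1-r)}=[x_r,x_1]_\epsilon$ and $x_{r-\epsilon r}=[x_r,x_0]_\epsilon$. Both tend to $x_r$ by Lemma 9, so $t\mapsto x_t$ is continuous.

*Step 4: identity (2) holds for $\eta_t$ and every $y$.* The defect
$$e_y(t)=(1-t)c(x_0,y)+t\,c(x_1,y)-F(\eta_t)-c(x_t,y)$$
is continuous in $t$. It vanishes at $t=0$, at $t=1$, and wherever $x_t=y$.

Apply $V=F$ to (3), divide by $s$, and let $s\downarrow0$. Lemma 9 gives $e_{x_0}\equiv0$. By symmetry, $e_{x_1}\equiv0$.

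Now let $y$ be arbitrary, and suppose $e_y(r)\ne0$. Then $0<r<1$ and $x_r\ne y$. Choose $y'\in\{x_0,x_1\}$ different from $x_r$. For $s,u$ near $r$, let $\eta=\frac12(\delta_{x_s}+\delta_{x_u})$. Its mean is $x_{(s+u)/2}$ by (4). Lemma 8 with $p=x_r$ gives
$$(1-\epsilon)\delta_y+\epsilon\eta\ \xrightarrow{\epsilon F(\eta)}\ (1-\epsilon)\delta_y+\epsilon\delta_{x_{(s+u)/2}}\qquad(0<\epsilon<1).$$
Applying $V=F$ and Lemma 9 again,
$$\tfrac12c(x_s,y)+\tfrac12c(x_u,y)=F(\eta)+c(x_{(s+u)/2},y).$$
The same holds with $y'$ in place of $y$. Subtracting, the continuous function $t\mapsto c(x_t,y)-c(x_t,y')$ is midpoint affine near $r$, hence affine there. So $e_y=e_y-e_{y'}$ is affine near $r$.

Thus $e_y$ is affine on each component of $\{e_y\ne0\}$ and vanishes at both ends of that component. Hence $e_y\equiv0$.

*Step 5: coordinates.* Fix $p\in X$, and define $\iota:X\to\mathbb R^X$ by $\iota(x)=c(x,\cdot)-c(x,p)$. This map is injective, because $x$ is the only minimizer of $\iota(x)$. The equality $e_y(t)=e_p(t)$ for all $y$ reads
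$$\iota(x_t)=(1-t)\iota(x_0)+t\,\iota(x_1).$$
So $K=\iota(X)$ is convex. With $\phi=c(\cdot,p)$, the difference $\phi(x)-c(x,y)=-\iota(x)(y)$ is linear in $\iota(x)$. Therefore $c$ is Bregman. ∎

## C Proofs of Corollary 2 and Theorem 3

**Proof of Corollary 2.** We use the coordinates of Step 5.

1\. Strict convexity follows from $F(\eta)>0$ for non-Dirac $\eta\in P_f(X)$. Let $y_t=(1-t)y+tx$. By (2) and Lemma 9,
$$c(y_t,y)=t\,c(x,y)-F\big((1-t)\delta_y+t\delta_x\big)=o(t).$$
Since $\phi-c(\cdot,y)$ is affine, this gives $\phi'(y;x-y)=\phi(x)-c(x,y)-\phi(y)$.

2\. Let $a_0,\dots,a_k\in K$ be affinely independent. The map $w\mapsto b(\sum_iw_i\delta_{a_i})$ from the open simplex to $X$ is injective. It is also continuous. Indeed, let $\eta_j\to\eta$ in that simplex, with means $b_j$ and $b$. Then $\eta\le(1+o(1))\eta_j$, so
$$F(\eta)+c(b,b_j)=\int c(x,b_j)\,d\eta\le(1+o(1))\int c(x,b)\,d\eta_j\to F(\eta).$$
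Hence $b_j\to b$.

Invariance of domain gives $k\le n$, so the affine hull of $K$ has dimension at most $n$. On this hull, pointwise convergence is the usual topology, so $\iota$ is continuous. By invariance of domain again, the dimension is $n$ and $\iota$ is a homeomorphism onto an open set. By assertion 1, the directional derivatives of the convex function $\phi$ are linear in the direction. Hence $\phi\in C^1(K)$.

3\. Translate $K$ so that it contains $0$, and put $B(x,y)=\frac12[c(x,0)+c(0,y)-c(x,y)]$. This function is symmetric, affine in $x$, and zero at $x=0$. It therefore extends to a symmetric bilinear form on the span of $K$, and $B(x-y,x-y)=c(x,y)$. Every vector in the span is a multiple of some $x-y$ with $x,y\in K$. So $B$ is an inner product, and we pass to the completion. ∎

For general labels, we may push $\nu$ forward by $z\mapsto\rho_z$, and thus assume that $Z=P(X)$ is Polish. Call a random triple $(\mathsf X,\mathsf Y,\mathsf Z)$ *admissible* if $(\mathsf X,\mathsf Z)$ has law $\rho_z(dx)\nu(dz)$ and $\mathsf Y$ is independent of $\mathsf Z$. We use two facts from [1, Theorem 1]:

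- The total cost of $\mu$ is the minimum of $\mathbb E\,c(\mathsf X,\mathsf Y)$ over admissible triples with $\mathsf Y\sim\mu$.
- A barycenter exists under Assumption 2.

**Proof of Theorem 3.** *Step 1: each $\eta\in P(X)$ with $F(\eta)<\infty$ has a point $b(\eta)$ that satisfies (2) for all $y$.*

In case (a), we approximate twice. First approximate a compactly supported $\eta$ weakly by finitely supported measures $\eta_j$ on the same compact set. Then approximate a general $\eta$ by its normalized restrictions $\eta_j$ to increasing compact sets.

At both stages, $\int c(x,y)\,d\eta_j\to\int c(x,y)\,d\eta$ for each $y$, so $F(\eta_j)$ is bounded. Also, one compact set carries half the mass of every $\eta_j$, so $b(\eta_j)$ is bounded by coercivity. Along a subsequence, $b(\eta_j)\to b$ and $F(\eta_j)\to a$. Then $\int c(x,y)\,d\eta=a+c(b,y)$ for all $y$, and hence $a=F(\eta)$.

In case (b), identify $X$ with the open convex set $K\subseteq\mathbb R^n$ of Corollary 2. The function $c(\cdot,y)$ is convex and positive away from $y$, so it grows at least linearly. Therefore $x$ and $\phi$ are $\eta$-integrable. The point $b(\eta)=\int x\,d\eta$ lies in $K$, and (2) follows as before.

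The map $b$ is measurable. To see this, fix a dense sequence in $X$, and let $y_j(\eta)$ be its first term with $\int c(x,y)\,d\eta<F(\eta)+1/j$. By (2) and Assumption 1, $y_j(\eta)\to b(\eta)$.

*Step 2: the identity.* The total cost of $\delta_y$ is $\int c(x,y)\,d\rho$. So if the minimal cost is infinite, then $F(\rho)=\infty$ and we are done.

Otherwise, take an admissible triple of finite cost. Let $\eta_{\mathsf Y}$ be the law of $\mathsf X$ given $\mathsf Y$, and let $\mathsf Y'=b(\eta_{\mathsf Y})$. Then $(\mathsf X,\mathsf Y',\mathsf Z)$ is admissible, and (2) gives
$$\mathbb E\,c(\mathsf X,\mathsf Y)=\mathbb E\,c(\mathsf X,\mathsf Y')+\mathbb E\,c(\mathsf Y',\mathsf Y).\tag{5}$$
For an optimal triple, this forces $\mathsf Y'=\mathsf Y$. Using (2) once more,
$$\mathbb E\,c(\mathsf X,y)=\mathbb E\,c(\mathsf X,\mathsf Y)+\mathbb E\,c(\mathsf Y,y)\qquad\text{for all }y.$$
Take the infimum over $y$.

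*Step 3: existence in case (b).* By (5), there is a minimizing sequence of triples with $\mathsf Y_j=\mathbb E[\mathsf X_j\mid\mathsf Y_j]$. The $\mathsf Y_j$ are then uniformly integrable. So a subsequence converges in law on $\mathbb R^n\times\mathbb R^n\times Z$.

In the limit, $\mathsf Y$ is still independent of $\mathsf Z$, and $\mathsf Y=\mathbb E[\mathsf X\mid\mathsf Y]$. Thus $\mathsf Y\in K$ almost surely. Extended by zero outside the open set $K\times K$, the cost is lower semicontinuous. Hence the limit is optimal. ∎

## D Proof of Theorem 4

Assertion 2 implies 3 by Lemma 10, and 3 trivially implies 1. Let $V$ be a weak variability function. We will construct a potential.

By the triangle inequality, the point at fraction $t$ of any geodesic from $x$ to $x'$ is a mean of $(1-t)\delta_x+t\delta_{x'}$. The Fréchet variance of this measure is $t(1-t)d^2(x,x')$.

**Lemma 11.** Let $\sigma,\eta\in P_f(X)$, let $b$ be a mean of $\eta$, and let $0\le\epsilon<\sigma(b)$. Then
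$$V\big(\sigma+\epsilon(\eta-\delta_b)\big)=V(\sigma)+\epsilon F(\eta).$$

*Proof. Step 1: two atoms.* Suppose that $\eta=(1-t)\delta_x+t\delta_{x'}$, with $x\ne x'$ and $0<t<1$, and that $b$ lies at fraction $t$ of a geodesic $\gamma$ from $x$ to $x'$.

Choose consecutive nodes $x=q_0,\dots,q_N=x'$ on $\gamma$ that include all atoms of $\sigma$ on $\gamma$. Take the mesh smaller than half the distance from $\gamma$ to the remaining atoms of $\sigma$. Let $S$ consist of the nodes and the atoms of $\sigma$. For $0<i<N$, let $\eta_i$ be the probability measure on $\{q_{i-1},q_{i+1}\}$ that has $q_i$ as a mean.

Let $\mu\in P(S)$ and $m=\mu(q_i)$. Consider the two conditionals
$$\rho_\pm=\mu+m(\delta_{q_{i\pm1}}-\delta_{q_i}),$$
with weights $\eta_i(q_{i\pm1})$. Any coupling from $\rho_-$ to $\rho_+$ carries mass at least $m$ out of $\{q_0,\dots,q_{i-1}\}$, and none of it arrives at $q_i$. This mass travels a distance of at least $d(q_{i-1},q_{i+1})$. So it is optimal to move mass $m$ from $q_{i-1}$ to $q_{i+1}$ and leave the rest in place. Lemmas 6 and 7 give
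$$V\big(\mu+\alpha(\eta_i-\delta_{q_i})\big)=V(\mu)+\alpha F(\eta_i)\qquad(0\le\alpha<\mu(q_i)).$$
Equivalently, $W(\mu)=V(\mu)-\int d^2(x,\cdot)\,d\mu$ is unchanged by these splittings.

Let $\mathcal C$ be the convex set of those $\mu\in P(S)$ that agree with $\sigma$ off $\gamma$, have the same value of $\int d(x,\cdot)\,d\mu$ as $\sigma$, and charge every node. The $N-1$ vectors $\eta_i-\delta_{q_i}$ form a basis of the signed measures on the nodes with zero mass and zero first moment. So $W$ is locally constant on $\mathcal C$, and hence constant.

Both $\sigma$ and $\sigma'=\sigma+\epsilon(\eta-\delta_b)$ charge the interior node $b$. Each can be brought into $\mathcal C$ by splitting half the mass at $b$, then at its interior neighbors, and so on. Hence $W(\sigma')=W(\sigma)$, which is the claim.

*Step 2: the general case.* Write $\eta=\sum_kw_k\delta_{x_k}$. For $0<s<1$, let $x_k^s$ lie at fraction $s$ of a geodesic from $b$ to $x_k$, and let $\eta^s=\sum_kw_k\delta_{x_k^s}$. For every $y$, the triangle inequality in $L^2(w)$ gives
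$$\|d(x_k^s,y)\|\ge\|d(x_k,y)\|-(1-s)\|d(x_k,b)\|\ge s\sqrt{F(\eta)}.$$
Equality holds at $y=b$. So $b$ is a mean of $\eta^s$, and $F(\eta^s)=s^2F(\eta)$.

Let $S$ now be the set of atoms of $\sigma$ and $\eta$ other than $b$. Fix $s$ so small that Lemma 8 applies to $\eta^s$ with $p=b$. By Lemma 7, every $\mu\in P(S\cup\{b\})$ satisfies
$$V\big(\mu+\alpha(\eta^s-\delta_b)\big)=V(\mu)+\alpha s^2F(\eta)\qquad(0\le\alpha<\mu(b)).\tag{6}$$

Take $0<\beta<\alpha<\mu(b)$, and start from the measure on the left of (6). For each $k$ with $x_k\ne b$, use Step 1 to split mass $\beta w_k$ at $x_k^s$ according to $(1-s)\delta_b+s\delta_{x_k}$. In total this raises $V$ by $\beta s(1-s)F(\eta)$. The resulting measure is
$$\mu'+(\alpha-\beta)(\eta^s-\delta_b),\qquad\text{where }\mu'=\mu+s\beta(\eta-\delta_b).$$
Since $\alpha-\beta<\mu'(b)$, equation (6) also applies to $\mu'$. Comparing the two expressions for $V$,
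$$V(\mu')-V(\mu)=\big(\beta s^2+\beta s(1-s)\big)F(\eta)=s\beta F(\eta).$$
This proves the lemma at $\mu$ for increments smaller than $s\mu(b)$. Along the segment from $\sigma$ to $\sigma+\epsilon(\eta-\delta_b)$, the mass at $b$ is at least $\sigma(b)-\epsilon>0$. So finitely many such increments cover the segment. ∎

Let $L$ be the linear span of all the measures $\eta-\delta_b$, where $b$ is a mean of $\eta\in P_f(X)$. Take $\xi=\sum_j\lambda_j(\eta_j-\delta_{b_j})\in L$, and a finite set $S$ containing all the points involved. We claim that if $\sigma$ and $\sigma+\xi$ are probability measures with support exactly $S$, then
$$V(\sigma+\xi)-V(\sigma)=\sum_j\lambda_jF(\eta_j).\tag{7}$$

To see this, pass from $\sigma$ to $\sigma+\xi$ in $N$ rounds. In each round, add the terms $\frac{\lambda_j}N(\eta_j-\delta_{b_j})$ one at a time. For large $N$, every intermediate measure gives each point of $S$ mass greater than $\max_j|\lambda_j|/N$. So Lemma 11 applies to each step, read backward when $\lambda_j<0$.

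Taking $\xi=0$ in (7) shows that $\Lambda(\xi)=\sum_j\lambda_jF(\eta_j)$ is a well-defined linear functional on $L$. Extend it linearly to all finitely supported signed measures. Then $\phi(x)=\Lambda(\delta_x)$ is a potential. ∎

## E Proof of Theorem 5

Given a point $o$, write
$$|x|=d(o,x),\qquad\langle x,y\rangle=\tfrac12\big(|x|^2+|y|^2-d^2(x,y)\big),\qquad\langle\eta,y\rangle=\int\langle x,y\rangle\,d\eta(x).$$
The triangle inequality gives $|\langle x,y\rangle|\le|x||y|$.

**Assertion 1.** Take an optimal admissible triple with $\mathsf Y\sim\mu$. Its cost is finite, so $\mathbb E|\mathsf Y|^2<\infty$. The dilations $\lambda\mathsf Y$ are also independent of $\mathsf Z$. Hence
$$\mathbb E\,d^2(\mathsf X,\lambda\mathsf Y)=\mathbb E|\mathsf X|^2-2\lambda\,\mathbb E\langle\mathsf X,\mathsf Y\rangle+\lambda^2\,\mathbb E|\mathsf Y|^2$$
is minimal at $\lambda=1$. So $\mathbb E\langle\mathsf X,\mathsf Y\rangle=\mathbb E|\mathsf Y|^2$, and the cost equals $\mathbb E|\mathsf X|^2-\mathbb E|\mathsf Y|^2$.

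**Assertion 2.** We may assume that $X$ has more than one point.

*Step 1: a potential that is bounded on bounded sets.* Let $|V|\le M$ on the given set, with $r\le1$. Put $\|\xi\|=\int(1+d^2(p,x))\,d|\xi|$. Let $\xi\in L$ satisfy $\|\xi\|\le r/4$, and choose $S\ni p$ as in (7).

Take a positive measure $\tau$ with support $S$ and $\|\tau\|\le r/4$. Set $\sigma=\xi^-+\tau+a\delta_p$, where $a>0$ makes the total mass one. Both $\sigma$ and $\sigma+\xi$ have support $S$ and second moment about $p$ at most $r$. So (7) gives $|\Lambda(\xi)|\le2M$.

By the Hahn–Banach theorem, $\Lambda$ has a bounded extension. The resulting potential satisfies $|\phi|\le C(1+d^2(p,\cdot))$.

*Step 2: the apex.* Let $\gamma:\mathbb R\to X$ be a unit-speed local geodesic. The potential identity for two-point measures shows that $\phi(\gamma(t))-t^2$ is locally affine. Hence
$$\phi(\gamma(t))=\phi(\gamma(0))+at+t^2,\qquad a=\tfrac12\big[\phi(\gamma(1))-\phi(\gamma(-1))\big].\tag{8}$$
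The slope $a$ is bounded when $\gamma(0)$ ranges over a bounded set. So $\phi$ is locally Lipschitz and bounded below.

If $m$ is a midpoint of $x$ and $x'$, then $\frac14d^2(x,x')=\frac12(\phi(x)+\phi(x'))-\phi(m)$. Thus a minimizing sequence for $\phi$ is Cauchy, and $\phi$ has a minimizer $o$.

Whenever $\gamma(0)=o$, minimality forces $a=0$ in (8). Therefore $\phi(x)-\phi(o)=|x|^2$, and $|\cdot|^2$ is a potential. It also follows that $|\gamma(t)|=|t|$ for such $\gamma$. So every point lies on a geodesic ray from $o$.

*Step 3: homogeneity.* For $\eta\in P_f(X)$ and $0\le s\le1$, let $\eta_s=(1-s)\delta_o+s\eta$ and
$$H_\eta(s)=\int|x|^2\,d\eta_s-F(\eta_s)=\max_m\big[2s\langle\eta,m\rangle-|m|^2\big].$$
A maximizer $m$ is a mean of $\eta_s$. The potential identity gives $H_\eta(s)=|m|^2$, and therefore $s\langle\eta,m\rangle=H_\eta(s)$.

The function $H_\eta$ is continuous and convex, with subgradient $2\langle\eta,m\rangle$ at $s$. So $sH_\eta'=2H_\eta$ almost everywhere, and
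$$H_\eta(s)=s^2H_\eta(1).\tag{9}$$

*Step 4: if $y_s$ lies at fraction $s\in(0,1)$ of a geodesic from $o$ to $y$, then*
$$\langle x,y_s\rangle=s\langle x,y\rangle\qquad\text{for all }x.\tag{10}$$
Define
$$A(m)=s^2|y|^2-2s\langle y,m\rangle+|m|^2\ \ge\ (|m|-s|y|)^2,$$
$$R_u(m)=\langle u,m\rangle-s\langle u,y\rangle-\langle y,m\rangle+s|y|^2.$$
For $\zeta\in P_f(X)$ and $\eta=(1-\epsilon)\delta_y+\epsilon\zeta$, Lemma 9 gives
$$H_\eta(1)=|y|^2+2\epsilon\big(\langle\zeta,y\rangle-|y|^2\big)+o(\epsilon).$$
Substituting this into (9),
$$\max_m\Big[2s\epsilon\int R_u(m)\,d\zeta(u)-A(m)\Big]=o(\epsilon).\tag{11}$$

Let $m_\epsilon$ be maximizers for $\zeta=\frac12(\delta_x+\delta_{y_s})$. Each $R_u$ grows at most linearly in $|m|$. So (11) shows that $m_\epsilon$ stays bounded, that $A(m_\epsilon)\to0$, and that
$$\liminf_{\epsilon\to0}\big[R_x(m_\epsilon)+R_{y_s}(m_\epsilon)\big]\ge0.$$

On the other hand, apply (11) with $\zeta=\delta_u$ and a second parameter $\epsilon'$. This gives $2s\epsilon'R_u(m_\epsilon)\le A(m_\epsilon)+o(\epsilon')$, where the last term does not depend on $\epsilon$. Letting $\epsilon\to0$ and then $\epsilon'\to0$, we obtain $\limsup R_u(m_\epsilon)\le0$ for every $u$. Hence $R_u(m_\epsilon)\to0$ for both $u=x$ and $u=y_s$.

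From $A(m_\epsilon)\to0$ we get $|m_\epsilon|\to s|y|$ and $\langle y,m_\epsilon\rangle\to s|y|^2$. Therefore
$$\langle u,m_\epsilon\rangle\to s\langle u,y\rangle\qquad(u=x,\ y_s).$$
Since $\langle y_s,y\rangle=s|y|^2$, the case $u=y_s$ gives $d(y_s,m_\epsilon)\to0$. The case $u=x$ then gives (10).

*Step 5: the cone.* On $\Sigma=\{u:|u|=1\}$, put $\theta(u,v)=\arccos\langle u,v\rangle$. This is symmetric and vanishes only when $u=v$.

For the triangle inequality, we may assume $\theta(u,v)+\theta(v,w)<\pi$. Draw three planar unit vectors $\bar u,\bar v,\bar w$ with these consecutive angles. The chord from $\bar u$ to $\bar w$ contains $s\bar v$ for some $s\in(0,1]$. By (10),
$$d(u,w)\le d(u,v_s)+d(v_s,w)=\|\bar u-\bar w\|.$$
This means $\theta(u,w)\le\theta(u,v)+\theta(v,w)$. So $\theta$ is a metric.

If $\gamma_u$ and $\gamma_v$ are any rays from $o$ through $u,v\in\Sigma$, then (10) gives
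$$d^2\big(\gamma_u(t),\gamma_v(t')\big)=t^2+t'^2-2tt'\cos\theta(u,v).$$
In particular, the ray through $u$ is unique. Every point lies on such a ray, so $X$ is the Euclidean cone over $(\Sigma,\theta)$.

**Assertion 3.** Euclidean space is covered by assertion 1. Conversely, Theorem 4 gives a potential $\phi$, and (8) holds along all geodesics. We show that $\phi$ is smooth near any point $p$.

Choose points $p_1,\dots,p_n$ close to $p$ such that the vectors $\exp_p^{-1}p_k$ form a basis. For $t\in\mathbb R^n$ near $0$, set $\Gamma_0=p$ and
$$\Gamma_k=\exp_{\Gamma_{k-1}}\big(t_k\exp^{-1}_{\Gamma_{k-1}}p_k\big).$$
Then $\partial_{t_k}\Gamma_n(0)=\exp_p^{-1}p_k$, so $t\mapsto\Gamma_n$ is a local chart. By (8),
$$\phi(\Gamma_k)=(1-t_k)\phi(\Gamma_{k-1})+t_k\phi(p_k)-t_k(1-t_k)\,d^2(\Gamma_{k-1},p_k).$$
By induction on $k$, this is smooth in $t$.

Hence $\phi$ is smooth, and it is bounded on bounded sets by the Hopf–Rinow theorem. Steps 2–5 show that $X$ is a cone. For $u,v\in T_oX$ and $s>0$, it follows that
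$$d(\exp_ou,\exp_ov)=s^{-1}d(\exp_osu,\exp_osv).$$
The right side tends to $\|u-v\|$ as $s\downarrow0$. So $\exp_o$ is an isometry from $T_oX$ onto $X$. ∎
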